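# Crowd Vetting by Counting Errors: A Short Proof of the Round Bound for Rejecting Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the main theorem of Mallmann-Trenn, Cavorsi, and Gil, which bounds the number of rounds their algorithm *FindSpoofedRobots* needs to expose a Sybil attack. The setting is theirs. Trust observations are independent and biased toward the truth by $\varepsilon$, and among the neighbors that a legitimate robot shares with any robot it assesses, legitimate robots outnumber hidden adversaries by at least $\tau>0$. We show that a vote can go wrong only if at least $\tau/2$ independent pairwise tests do. Hoeffding's inequality and a union bound then give the theorem with its original constants, for all legitimate robots and all later rounds at once. Here the robot under assessment does not vote on itself. If that vote is counted, as the original pseudocode permits, the same bound holds when $\tau$ is $1$ or even. For odd $\tau\ge3$ it is then false in general, and it holds with $\tau-1$ in place of $\tau$.

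## I. Introduction

This paper concerns how quickly a team of robots can learn which of its members are fake. In a Sybil attack [2], one adversary transmits under many identities and can outvote the cooperating robots in tasks such as consensus and flocking. The wireless signal carries evidence of such an attack [3], but each observation is noisy, and a team that is tracking a moving target cannot wait long.

Mallmann-Trenn, Cavorsi, and Gil [1] shorten the wait by *crowd vetting*. Each robot forms provisional opinions from its own observations, and then revises them by polling the neighbors it provisionally trusts. Their main theorem [1, Theorem 1] gives an explicit number of rounds $r^*$ after which the revised opinions are correct with probability at least $1-\delta$. The term of $r^*$ that depends on $\delta$ is divided by $\tau$, the margin by which legitimate common neighbors outnumber undetectable adversaries.

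Our goal is to derive this bound as directly as possible. Instead of estimating the votes cast by each type of robot, we count the provisional opinions that are wrong.

### A. Contributions

We work in the model of [1], with independent, $\varepsilon$-biased observations and a $\tau$-triangular graph with $\tau>0$ (Section III). The results are the following.

1. We prove the round bound of [1], with unchanged constants, when the robot under assessment is left out of its own poll (Theorem 1). The proof consists of one deterministic inequality and a union bound. Its only external tool is Hoeffding's inequality.
2. The pseudocode of [1] can also be read as letting a robot vote on itself. For that reading, the same proof gives the same bound when $\tau$ is $1$ or even. For every odd $\tau\ge3$ we give a counterexample, and we prove the bound with $\tau-1$ in place of $\tau$ (Theorem 2).

## II. Related Work

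Resilient consensus methods such as W-MSR [4] tolerate a number of adversaries that is limited by the connectivity of the network. Since a Sybil attacker can create identities at will, Gil et al. [3] instead extract evidence of spoofing from the physical signal. The survey [5] covers the work that followed.

The model, the algorithm, and the formula for $r^*$ are due to [1]. The proof there first bounds the error of one provisional opinion by the Azuma–Hoeffding inequality. It compares the legitimate and the spoofed votes with two binomial variables, and applies to each a tail estimate derived from Hagerup and Rüb [6], after checking that the error probability is small enough. Finally it sums the errors over blocks of rounds. We keep the ideas of the first and last steps. The binomial comparisons, the tail estimate, its smallness conditions, and the blocks are not needed.

The closest later argument we know is that of Cavorsi, Mallmann-Trenn, Saldaña, and Gil [7] for moving robots. Their Lemma 1 shows deterministically that the majority is correct when several kinds of error each stay below a fixed fraction of the legitimate team. Each kind is then controlled by a separate concentration argument. Our Lemma 1 shares this separation of a deterministic step from a probabilistic one. It differs in pooling all errors into a single count with threshold $\tau/2$, which also covers hidden adversaries and recovers the constants of [1]. Bounding such a count by a union over subsets is a standard device. All comparisons and numbered references are to the arXiv versions of [1] and [7].

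## III. Problem Formulation

A team of $n$ robots communicates in synchronous rounds over a given undirected graph. The neighborhood $\mathcal N_i$ of robot $i$ includes $i$ itself. The robots are of three types:

- The *legitimate* robots $L$, with $l=|L|$, follow the algorithm.
- The *detectable* adversaries $S$ are the spoofed identities and the robots that spawn them.
- The *hidden* adversaries $H$ are malicious, but their signals look legitimate.

Adversaries may report anything, and may do so with full knowledge of all observations.

Let $d_L=\max_{i\in L}(|\mathcal N_i|-1)\ge 1$ be the largest degree of a legitimate robot, counting neighbors of every type. Including the self-loop in the degree would only increase $r^*$, so our results cover that convention too.

**Definition 1** ($\tau$-triangular [1]). For $i\in L$ and $j\in\mathcal N_i$, let
$$\tau_{i,j}=|\mathcal N_i\cap\mathcal N_j\cap L|-|\mathcal N_i\cap\mathcal N_j\cap H|.$$
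For an integer $\tau$, the graph is *$\tau$-triangular* if $\tau_{i,j}\ge\tau$ for all such pairs.

In particular, one may take $\tau=\min\tau_{i,j}$. Note that $\tau\le l$ and $\tau\le d_L+1\le 2d_L$.

### A. Model of Threat Detection

Give robot $j$ the label $y_j=0$ if $j\in S$, and $y_j=1$ otherwise. In round $t$, each legitimate robot $i$ obtains an observation $X_j^t(i)\in[0,1]$ of each neighbor $j\ne i$.

**Assumption 1** (Bias). There is an $\varepsilon\in(0,1/2)$ such that $\mathbb E[X_j^t(i)]\ge 1/2+\varepsilon$ whenever $y_j=1$, and $\mathbb E[X_j^t(i)]\le 1/2-\varepsilon$ whenever $y_j=0$.

**Assumption 2** (Independence). The observations $X_j^t(i)$ are mutually independent.

**Definition 2** (Correct trust vector). A vector $\mathbf v_i^*=(v^*_{i,j})_{j\in\mathcal N_i}$ is *correct* if $v^*_{i,j}=y_j$ for all $j\in\mathcal N_i$. That is, robot $i$ rejects exactly its detectable neighbors.

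**Problem 1.** Given $\delta$, find a number of rounds from which on every legitimate robot outputs a correct trust vector, with probability at least $1-\delta$.

## IV. Algorithm

**Algorithm 1:** *FindSpoofedRobots* [1] at robot $i$, with parameter $r$.

1. Observe all neighbors for $r$ rounds.
2. For $k\in\mathcal N_i\setminus\{i\}$, set $v_{i,k}=1$ if $\sum_{t=1}^r X_k^t(i)\ge r/2$, and $v_{i,k}=0$ otherwise. Set $v_{i,i}=1$.
3. Exchange these interim values with all neighbors.
4. For each $j\in\mathcal N_i$, *poll* the robots $k\in(\mathcal N_i\cap\mathcal N_j)\setminus\{j\}$ that have $v_{i,k}=1$. Set $v_{i,j}^*=1$ if at least as many of them report $v_{k,j}=1$ as report $v_{k,j}=0$. Otherwise set $v^*_{i,j}=0$.
5. Output $\mathbf v_i^*$.

Line 4 leaves $j$ out of its own poll. The description in [1, Section IV] speaks of consulting the other robots about $j$, and the proof of [7, Lemma 1] excludes $j$ explicitly. However, the pseudocode and the proof in [1] do not exclude $k=j$. We call the version in which $k$ ranges over all of $\mathcal N_i\cap\mathcal N_j$ the *self-vote variant*, and treat it in Section V-B.

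### A. Algorithm Intuition

Suppose that all interim values of legitimate robots are right. Then no detectable adversary is polled, and the legitimate voters prevail over the hidden ones by a margin of about $\tau$. One wrong interim value affects one ballot, so it costs at most $2$. A wrong decision therefore needs $\tau/2$ wrong values. These are independent and each has probability at most $e^{-2\varepsilon^2r}$, which explains the rate $e^{-\tau\varepsilon^2 r}$.

## V. Theoretical Analysis

We state the main theorem and the two lemmas behind it, and then turn to the conventions it depends on. All proofs are in Appendix A. Logarithms are natural.

### A. Trust Analysis

**Theorem 1** ([1, Theorem 1]). *Suppose that Assumptions 1 and 2 hold and that the graph is $\tau$-triangular with $\tau>0$. Let $\delta\in(0,1)$ and*
$$
r^*=\left\lceil \frac{\log\frac{2nl}{\delta\varepsilon^2\tau}}{\tau\varepsilon^2}+\frac{\log\frac{2e^e d_L}{\tau}}{\varepsilon^2}\right\rceil+1. \tag{1}
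$$
*With probability at least $1-\delta$, Algorithm 1 outputs the correct trust vector at every legitimate robot, simultaneously for all $r\ge r^*$, and indeed for all $r\ge r^*-1$.*

The last clause means that the exchange in line 3 may be counted as one of the $r^*$ rounds. Runs with different $r$ may either share observations or use fresh ones.

Call a pair $(a,b)$ with $a\in L$ and $b\in\mathcal N_a\setminus\{a\}$ a *test*, and say that it *fails* if $v_{a,b}\ne y_b$. Fix $i\in L$ and $j\in\mathcal N_i$, and let $K=(\mathcal N_i\cap\mathcal N_j)\setminus\{j\}$. To each $k\in K$ we assign

- the test $(i,k)$, if $k\neq i$, and
- the test $(k,j)$, if $k\in L$.

No test is assigned twice, because $j\notin K$. Since $|K|\le d_L$, at most $2d_L$ tests are assigned. Let $W$ be the number of them that fail.

**Lemma 1** (Few errors are harmless). *Under the hypotheses of Theorem 1, if $W<\tau/2$, then $v_{i,j}^*=y_j$ whatever the adversaries report.*

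**Lemma 2** (Many errors are unlikely). *Under the hypotheses of Theorem 1, for every $r\ge1$,*
$$
\mathbb P[\,W\ge\tau/2\,]\le\left(\frac{2ed_L}{\tau}\right)^{\tau}e^{-\tau\varepsilon^2r}.
$$

Theorem 1 follows by summing this bound over $i$, $j$, and $r$.

### B. Necessity of the Conventions

In the self-vote variant, the single test $(i,j)$ controls two ballots. If $i$ wrongly trusts a spoofed robot $j$, then $i$ votes for $j$ and also admits the vote of $j$ for itself. This error costs $3$ rather than $2$, and the parity of $\tau$ decides whether that matters.

**Theorem 2** (Self-votes). *Consider the self-vote variant under the hypotheses of Theorem 1.*

*(a) If $\tau=1$ or $\tau$ is even, the conclusion of Theorem 1 holds unchanged.*

*(b) If $\tau\ge3$ is odd, the conclusion holds with $\tau-1$ in place of $\tau$ in (1).*

*(c) For every odd $\tau\ge3$ and every $\varepsilon<1/(2\sqrt\tau)$, there is an instance with $\min\tau_{i,j}=\tau$ in which the unmodified bound fails. For all sufficiently small $\delta$, a fixed legitimate robot errs with probability greater than $\delta$ for some $r\ge r^*$.*

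Thus the cases omitted from (a) are exactly those in which the literal reading of [1, Theorem 1] is false.

It also matters that $d_L$ counts malicious neighbors. The proof in [1] needs this too, although the example in [1, Section V-B] writes $d_L=l$. Remark 1 in Appendix A shows that the bound would be false if only legitimate neighbors were counted.

## VI. Conclusion

The round bound for crowd vetting follows from the fact that a wrong decision requires $\tau/2$ failures among at most $2d_L$ independent tests. The factor $1/\tau$ in (1) comes from the number of failures required, the term $\log(d_L/\tau)$ from the choice of the failing tests, and the factor $\varepsilon^2\tau$ inside the logarithm from the sum over rounds. The same count shows that letting a robot vote on itself costs at most one unit of $\tau$, and nothing when $\tau$ is $1$ or even.

## Appendix

### A. Proofs

**Proof of Lemma 1.** For $k\in K$, let $z_k=1$ if $k$ is polled and reports $y_j$, let $z_k=-1$ if $k$ is polled and reports $1-y_j$, and let $z_k=0$ otherwise. Put $Z=\sum_{k\in K}z_k$. Ties are resolved in favor of trust, so $v_{i,j}^*=y_j$ exactly when $Z\ge1-y_j$.

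Let $c_k$ be $1$, $-1$, or $0$ according as $k$ is in $L$, $H$, or $S$. If no test assigned to $k$ fails, then $z_k\ge c_k$: a legitimate $k$ is polled and reports $y_j$, a detectable $k$ is not polled, and a hidden $k$ has $z_k\ge-1$ regardless. For the at most $W$ remaining robots, $z_k\ge-1\ge c_k-2$. Hence
$$
Z\;\ge\;\sum_{k\in K}c_k-2W\;=\;\tau_{i,j}-c_j-2W\;\ge\;(\tau-2W)-c_j. \tag{2}
$$
The integer $\tau-2W$ is positive and $c_j\le y_j$, so $Z\ge1-y_j$. ∎

**Proof of Lemma 2.** A test fails only if its sum of $r$ observations lies at least $\varepsilon r$ from its mean, on the wrong side. By Hoeffding's inequality (Theorem 3), this has probability at most $e^{-2\varepsilon^2r}$. Distinct tests use disjoint observations, so they fail independently.

Let $m=\lceil\tau/2\rceil$ and $N=2d_L$. If $W\ge\tau/2$, then some $m$ of the at most $N$ assigned tests all fail. Therefore
$$
\mathbb P[\,W\ge\tau/2\,]\le\binom Nm e^{-2\varepsilon^2rm}\le\binom Nm e^{-\tau\varepsilon^2r}.
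$$
Since $m\le\tau\le N$, the binomial theorem gives
$$
\binom Nm\Big(\frac\tau N\Big)^{\tau}\le\binom Nm\Big(\frac\tau N\Big)^{m}\le\Big(1+\frac\tau N\Big)^N\le e^\tau,
$$
that is, $\binom Nm\le(2ed_L/\tau)^\tau$. ∎

**Proof of Theorem 1.** Put $\lambda=\tau\varepsilon^2\le\tau/4$. By (1),
$$
e^{-\lambda(r^*-1)}\le\frac{\delta\lambda}{2nl}\left(\frac{\tau}{2e^ed_L}\right)^{\tau}.
$$
There are at most $nl$ pairs $(i,j)$. By Lemmas 1 and 2, the probability that some entry is wrong for some $r\ge r^*-1$ is at most
$$
nl\left(\frac{2ed_L}{\tau}\right)^{\tau}\sum_{r\ge r^*-1}e^{-\lambda r}
\;\le\; nl\left(\frac{2ed_L}{\tau}\right)^{\tau}\frac{e^{-\lambda(r^*-2)}}{\lambda}
\;\le\;\frac\delta2\,e^{\lambda-(e-1)\tau}\;\le\;\delta,
$$
where the sum is bounded by $\int_{r^*-2}^\infty e^{-\lambda u}\,du$. ∎

This completes the proof of the main theorem. The rest of this subsection concerns only Section V-B.

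**Proof of Theorem 2.** (a) It suffices to prove Lemma 1 for the variant, since the other two proofs are unaffected. Define $z_j$ in the same way as the other $z_k$. Assuming $W<\tau/2$, we need $Z+z_j\ge1-y_j$.

If $\tau$ is even, then $\tau-2W\ge2$. So (2) gives $Z\ge2-y_j$, and $z_j\ge-1$ finishes this case.

If $\tau=1$, then $W=0$ and (2) gives $Z\ge1-c_j$. There are three possibilities, and each gives the required inequality.

- If $j\in L$, then $z_j\ge0$ because $v_{j,j}=1$.
- If $j\in H$, then $Z\ge2$.
- If $j\in S$, then the test $(i,j)$, which is assigned to $i$, does not fail. So $j$ is not polled and $z_j=0$.

(b) A $\tau$-triangular graph is also $(\tau-1)$-triangular, and $\tau-1$ is even and positive. Apply (a).

(c) Write $\tau=2m+1$. Take the complete graph on $\tau$ legitimate robots, one spawning adversary, and one spoofed robot $j$. Both adversaries report that they trust everyone. Let the observations be Bernoulli with means $1/2\pm\varepsilon$.

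For even $r$, a given legitimate robot has interim trust in $j$ with probability
$$
p_r\ge\binom r{r/2}\Big(\frac14-\varepsilon^2\Big)^{r/2}\ge\frac{e^{-2\kappa\varepsilon^2r}}{r+1},
\qquad\text{where }\kappa=\frac{-\log(1-4\varepsilon^2)}{4\varepsilon^2}. \tag{3}
$$
Since $4\varepsilon^2<1/\tau$, we have $\kappa\le1/(1-4\varepsilon^2)<\tau/(\tau-1)$.

Fix $m$ legitimate robots, one of which is $i$. Suppose that all of them have interim trust in $j$, and that $i$ has interim trust in the other $m-1$. Counting its own vote, $j$ then receives at least $m+1$ votes in favor and at most $\tau-m=m+1$ against. So $v_{i,j}^*=1$, which is wrong. By independence, this event has probability at least $p_r^m(1-e^{-2\varepsilon^2r})^{m-1}$.

Let $r$ be the even member of $\{r^*,r^*+1\}$ and let $\delta\to0$. Then $r=(1+o(1))\log(1/\delta)/(\tau\varepsilon^2)$. By (3), the error probability is at least
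$$
\delta^{\kappa(\tau-1)/\tau+o(1)}.
$$
This exceeds $\delta$ for all small $\delta$, because $\kappa(\tau-1)/\tau<1$. ∎

**Remark 1** (The degree must count adversaries). Take the complete graph on $\tau\ge3$ legitimate robots and $s$ detectable adversaries who report that they trust everyone. Use the observations of part (c), with $4\varepsilon^2<1/\tau$. Put $\tau$ in place of $d_L$ in (1), fix $\delta$, and let $s\to\infty$.

The even member $r$ of $\{r^*,r^*+1\}$ is then $(1+o(1))\log s/(\tau\varepsilon^2)$. By (3), $sp_r\ge s^{1-2\kappa/\tau+o(1)}$, which tends to infinity since $2\kappa/\tau<2/(\tau-1)\le1$. The number of adversaries in which $i$ has interim trust is binomial with mean $sp_r$, so it exceeds $\tau+1$ with probability tending to $1$. These adversaries outvote the legitimate robots, with or without self-votes, and $\mathbf v_i^*$ is incorrect.

### B. Auxiliary Claims

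**Theorem 3** (Hoeffding [8, Theorem 2]). *Let $Y$ be a sum of $r$ independent random variables with values in $[0,1]$. For every $a>0$, each of $\mathbb P[\,Y\ge\mathbb E[Y]+a\,]$ and $\mathbb P[\,Y\le\mathbb E[Y]-a\,]$ is at most $e^{-2a^2/r}$.*
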